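\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}

\title{\vspace{-2em}The price of learning the reconstruction space first:\\
planted-clique limits for high-resolution recovery\\
with sparse principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GS-FPCA method of Gataric recovers a function at resolution $p$ from $q$ low-resolution measurements. It learns a reconstruction space from $n$ noisy training functions and then fits the measurements in that space. We ask how small $n$ can be for polynomial-time methods when the principal components are $k$-sparse. Our lower bounds assume the planted clique hypothesis and use rank-one Gaussian fields with training noise of polylogarithmic variance; we suppress logarithmic factors here. For pixel--Haar or Fourier--wavelet bases with $k^2\ll q\ll p$, and for $n\ll k^2$, we show that no efficiently learned space, even one of dimension proportional to $p$, has an asymptotically smaller worst-case error than a space chosen without training data. In this range GS-FPCA and every efficiently learned affine reconstruction map fail, even with exact measurements and a favourable subspace angle. The recovery problem itself is nevertheless easy. We construct a polynomial-time iteration that consults the measurements while it processes the training set. For well-conditioned Gaussian fields of any rank whose components share $k$ basis functions, it needs only $n\gg k/\kappa^2$, where $\kappa$ is the cosine of the subspace angle, provided the measurement noise is small. Two further lower bounds show that its noise tolerance, a variance of order $1/k$ at fixed angle, and its factor $\kappa^{-2}$, for $\kappa\geq k^{-1/2}$, are optimal among polynomial-time methods.
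\end{abstract}

\section{Introduction}

Let $\{\varphi_\ell\}_{\ell=1}^p$ and $\{\psi_j\}_{j=1}^q$ be two orthonormal systems in $\mathcal{L}_2(D;\RR)$, where $D\subseteq\RR^d$ is compact. They span a high-resolution space $\cG_p$ and a sampling space $\cF_q$. Let $P$ be an unknown centred Gaussian measure on $\mathcal{L}_2(D;\RR)$. Following \citet{Gataric}, we wish to approximate a function $f$ in $\cG_p$ from two sources of data:
\begin{itemize}
\item[(i)] a vector $b\in\RR^q$ of low-resolution measurements,
\begin{equation}\label{eq:meas}
b_j=\langle f,\psi_j\rangle+W_j,\quad j=1,\ldots,q,\qquad W\sim\cN(0,\sigma^2I_q);
\end{equation}
\item[(ii)] a high-resolution training set generated by $F_1,\ldots,F_n\sim P$,
\begin{equation}\label{eq:train}
Y_i=(\langle F_i,\varphi_1\rangle,\ldots,\langle F_i,\varphi_p\rangle)^\top+Z_i,\quad i=1,\ldots,n,\qquad Z_i\sim\cN(0,\tilde\sigma^2I_p).
\end{equation}
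\end{itemize}
Here $f$, $W$, the $F_i$ and the $Z_i$ are mutually independent, and typically $f\sim P$.

The GS-FPCA method of \citet{Gataric} estimates the span $\cE_m$ of the leading $m$ eigenfunctions of $P$ by functional principal component analysis (FPCA). It then applies generalized sampling (GS) in the estimated space. If the angle between $\cE_m$ and $\cF_q$ is bounded away from $\pi/2$, the training set contributes a term of order $\sqrt{mp/n}$ to its error bound. Section~4.1 of that paper points out that sparse PCA lowers this term to $\sqrt{mk\log p/n}$ when the eigenfunctions have $k$ nonzero coefficients. The estimators known to attain this rate in general require a combinatorial search, so it remains to ask whether an efficient reconstruction method can achieve the same saving.

We show that the answer depends on the order in which (i) and (ii) are used. Our lower bounds are conditional on the planted clique hypothesis. They hold for measures of rank one, with $p$ polynomial in $k$ and $\tilde\sigma^2$ of order $\log^3p$. Omitting logarithmic factors, the results are as follows.

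First, suppose that $q\ll p$ and that $\cF_q$ resolves about $k^2$ of the coarsest basis functions. If $n\ll k^2$, then every space of dimension $r$ computed in polynomial time from the training set has worst-case squared approximation error at least
\[
(1-\kappa^2)(1-r/p)-o(1),
\]
where $\kappa\in(0,1)$ is a fixed lower bound on $\cos\angle(\cE_1,\cF_q)$ (Theorem~\ref{thm:twostage}). A space chosen without any training data achieves the same value. The bound applies to GS-FPCA with any efficient sparse PCA routine, and to every efficiently learned affine map.

Second, this barrier disappears if the measurements guide the processing of the training set. For measures of any rank whose eigenfunctions share $k$ basis functions and whose nonzero eigenvalues are comparable, a thresholded Landweber iteration recovers functions of unit size once $n\gg k/\kappa^2$ and $\sigma^2\ll\kappa^4/k$ (Theorem~\ref{thm:upper}). This result is unconditional, and it allows small deviations from exact sparsity and exact low rank.

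Third, neither requirement can be substantially relaxed. At a fixed angle, if $\sigma^2\gg1/k$, then the $k^2$ barrier returns for all polynomial-time methods (Theorem~\ref{thm:noise}). For $\cF_q=\cG_q$ and $p-q\gg k^2$, every polynomial-time method needs $n\gtrsim\min\{k^2,k/\kappa^2\}$, even with exact measurements (Theorem~\ref{thm:angle}). Table~\ref{tab:summary} collects the resulting thresholds at a fixed angle.

\begin{table}[H]
\centering
\begin{tabular}{c|ccc}
Measurement & Polynomial time, & Polynomial time, & Unlimited time\\
noise & space learned first & any method & (sufficient size)\\ \hline
$0\leq\sigma^2\leq k^{-1-\epsilon}$ & $k^2$ & $k$ & $k$\\
$k^{-1+\epsilon}\leq\sigma^2=o(1)$ & $k^2$ & $k^2$ & $k$\\ \hline
\end{tabular}
\caption{Training size for consistent recovery, up to powers of $L=\lceil\log p\rceil$, under the planted clique hypothesis. Here $P$ has rank one, $\kappa,\epsilon\in(0,1)$ are fixed, $\cF_q=\cG_q$, $q=k^2L$, $p=k^3$ and $\tilde\sigma^2=L^3$. The learned space may have any dimension $o(p)$.}
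\label{tab:summary}
\end{table}

\subsection{Motivation and relation to previous work}

Estimating a $k$-sparse principal component takes about $k\log p$ observations \citep{VL}. Under the planted clique hypothesis, polynomial-time estimators need about $k^2$ \citep{BR,WBS,GMZ,BBH,BB}, which is also the order required by recent algorithms such as that of \citet{KSTZ}. These lower bounds do not settle the recovery problem, for two reasons. A reconstruction method need not estimate the eigenfunction: it may use a space of dimension far larger than $n$, as a general linear map on $\RR^q$ already does. It also sees the vector $b$, which carries information about the eigenfunctions precisely because of the angle condition. Theorem~\ref{thm:twostage} shows that the first freedom alone gains nothing, and Theorem~\ref{thm:upper} shows that the second can remove the whole gap.

It is known that a good initial value makes sparse PCA tractable \citep{YZ,Ma13}. For rank one and a fixed angle, Theorem~\ref{thm:upper} is close to what one obtains by starting the truncated power method of \citet{YZ} at the back-projected measurements. For higher rank, one measurement vector does not provide an initial value for the whole eigenspace, and our method never estimates that space. Its bound has no explicit dependence on the rank and has the optimal dependence of $n$ on the angle. Thresholded Landweber iterations are themselves standard \citep{DDD,BD}.

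The closest work on side information is that of \citet{AN}, on sparse Gaussian mixtures with some labelled observations. The labelled data act as a noisy copy of the sparse vector. They give an efficient algorithm when this copy is accurate enough, and a low-degree lower bound when it is not. Their results locate the transition more finely than ours, on the scale of $\log p$. Theorems~\ref{thm:noise} and~\ref{thm:angle} are counterparts for signal recovery, and are obtained by reduction from planted clique. \citet{XZ} give another recent example in which side information removes a sparse PCA barrier. Our reduction uses the Gaussianization of \citet{MW} and the random rotations and cloning of \citet{BBH}. We restrict the rotation so that it fixes the constant vector, which produces side information of the required strength. The test in Theorem~\ref{thm:twostage} averages projections, a device used for distributed PCA by \citet{FWWZ}.

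Section~\ref{sec:gs} reviews GS-FPCA and defines the methods to which the first lower bound applies. Section~\ref{sec:pc} states the hardness assumption and an auxiliary result. Section~\ref{sec:twostage} treats learned spaces, and Section~\ref{sec:alg} presents the iteration and its optimality. Section~\ref{sec:disc} discusses limitations. All four theorems and the auxiliary result are proved in Appendix~\ref{app:proofs}.

\section{GS-FPCA and two-stage methods}\label{sec:gs}

We identify $\cG_p$ with $\RR^p$ through the coefficients, and call a vector $k$-sparse if it has at most $k$ nonzero entries. For $N\leq p$, we write $\cG_N$ for the span of $\varphi_1,\ldots,\varphi_N$. The orthogonal projection onto a space $\cV$ is $Q_\cV$, and
\[
\cos\angle(\cV,\cF_q):=\inf\{\|Q_{\cF_q}g\|:g\in\cV,\ \|g\|=1\}.
\]
The matrix $A\in\RR^{q\times p}$ with entries $A_{j\ell}:=\langle\varphi_\ell,\psi_j\rangle$ satisfies $\|Ax\|=\|Q_{\cF_q}x\|$ for $x\in\cG_p$, so $\|A\|_\op\leq1$. The GS reconstruction in $\cV\subseteq\cG_p$ minimizes $\|Ax-b\|$ over $x\in\cV$ \citep{AHP13}. GS-FPCA takes for $\cV$ an estimate of $\cE_m$.

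Our lower bounds use the simplest measures that satisfy the low-rank, sparsity and angle conditions. Let
\[
\Phi_{k,\kappa}:=\{\phi\in\cG_p:\ \|\phi\|=1,\ \phi\text{ is $k$-sparse},\ \|A\phi\|\geq\kappa\},
\]
and let $P_\phi$ be the law of $\xi\phi$ with $\xi\sim\cN(0,1)$. We write $\PP_\phi$ and $\EE_\phi$ when $P=P_\phi$. A method is \emph{consistent} if, for $f\sim P_\phi$, its error tends to zero in probability, uniformly over $\Phi_{k,\kappa}$. Projecting an output onto $\cG_p$ cannot increase the error, so we assume that outputs lie in $\cG_p$.

Suppose that a unit vector $\hat\phi$ computed from the training set is within $\epsilon\leq\kappa/2$ of $\pm\phi$. The GS reconstruction in its span is $\hat\phi\langle A\hat\phi,b\rangle/\|A\hat\phi\|^2$, whose error for $f\sim P_\phi$ is $O_\PP((\epsilon+\sigma)/\kappa)$. Exhaustive search achieves $\epsilon$ of order $(1+\tilde\sigma^2)\sqrt{k\log p/n}$ \citep{VL}. Semidefinite programming achieves order $(1+\tilde\sigma^2)k\sqrt{\log p/n}$ \citep{VCLR}. These facts give the last column of Table~\ref{tab:summary} and the sufficiency of all its entries $k^2$.

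\subsection{Two-stage methods}

A \emph{two-stage method of dimension $r$} first computes, in polynomial time and from the training set alone, a basis of a space $\hat\cV\subseteq\cG_p$ with $\dim\hat\cV\leq r$. It then returns an element of $\hat\cV$. Both stages know $A$ and all parameters. The second stage may use all the data and unlimited computation. The definition includes:
\begin{itemize}
\item GS-FPCA with $m$ components and any polynomial-time PCA routine, for which $r=m+1$ allows for an estimated mean;
\item every affine map of $b$ whose coefficients are computed in polynomial time from the training set, for which $r=q+1$. Examples are ridge-regularized GS-FPCA with any $m$, plug-in Wiener filters, and the method of \citet{MPPY} with a learned background space;
\item every decoder trained in polynomial time whose last layer is affine with $w$ inputs, for which $r=w+1$. This covers the autoencoder extension proposed in \citet[Section~6]{Gataric} for such architectures, however the latent variable is fitted.
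\end{itemize}

\section{Planted clique and sparse PCA with a hint}\label{sec:pc}

In all our lower bounds, $k\to\infty$ and the other parameters are functions of $k$. We fix an integer $L=L(k)$ and assume that
\begin{equation}\label{eq:regime}
\log p\leq L\leq k^{1/20},\qquad N:=k^2L\leq p\leq k^{O(1)},\qquad \tilde\sigma^2=L^3.
\end{equation}
The main case is $L=\lceil\log p\rceil$. Put $h:=\lfloor k/2\rfloor$. As in \citet{BBH}, algorithms are randomized and may operate on real numbers and draw uniform and Gaussian variables at unit cost. We assume that the parameters and $A$ can be computed in time polynomial in $k$.

\medskip\noindent
\textbf{Hypothesis PC.} \emph{Consider testing an Erd\H{o}s--R\'enyi graph with $2N$ vertices and edge probability $1/2$ against the same graph with a clique added on $2h$ uniformly chosen vertices. For every polynomial-time test, the sum of the two error probabilities has limit inferior at least one.}
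\medskip

Since $2h\leq\sqrt{N/L}=o(\sqrt N)$, this is an instance of the usual planted clique conjecture; see \citet{BB}. A reader who accepts the conjecture only for cliques of size $N^{1/2-\epsilon}$ may take $L$ to be a small power of $k$. The logarithmic gaps in our results then become arbitrarily small powers of $k$.

\subsection{An auxiliary testing problem}

Put $\nu:=\tilde\sigma^2/2$ and $a:=\sqrt k/3$. In the \emph{hint problem} we observe vectors $X_0,X_0',X_1,\ldots,X_{k^2}\in\RR^N$. Under the null law they are independent $\cN(0,\nu I_N)$. Under the planted law, $u:=h^{-1/2}\mathbf 1_C$ for a uniformly random $h$-element set $C\subseteq\{1,\ldots,N\}$, and
\[
X_0=au+G_0,\qquad X_0'=au+G_0',\qquad X_i=\xi_iu+G_i,\quad i=1,\ldots,k^2.
\]
Here the noise vectors are $\cN(0,\nu I_N)$, the $\xi_i$ are $\cN(0,1)$, and all are independent of each other and of $u$. Thus $X_0$ and $X_0'$ are two hints whose amplitude is about $\sqrt k$ times that of an ordinary observation.

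\begin{lemma}\label{lem:hint}
Assume \eqref{eq:regime} and Hypothesis PC.
\begin{itemize}
\item[$(a)$] If a polynomial-time test for the hint problem rejects with probability at most $k^{-3}$ under the null law for all large $k$, then its rejection probability under the planted law tends to zero.
\item[$(b)$] If a unit vector $\hat u$ is computed in polynomial time from $X_0,X_1,\ldots,X_{k^2}$, then $\langle\hat u,u\rangle\to0$ in probability under the planted law.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. We use the hint $X_0$ to simulate the measurements in Theorem~\ref{thm:noise}, and to correlate the coarse and fine parts of the training set in Theorem~\ref{thm:angle}.

\section{A lower bound for learned reconstruction spaces}\label{sec:twostage}

We consider sampling spaces that resolve the first $N$ basis functions but are small compared with the target resolution:
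\begin{equation}\label{eq:geometry}
\cos\angle(\cG_N,\cF_q)\to1,\qquad q/p\to0.
\end{equation}
For pixel measurements and Haar wavelets at a dyadic resolution we have $\cF_q=\cG_q$, and the first condition holds when $q\geq N$. For the first $q$ real Fourier functions and Daubechies wavelets on $[0,1]$, it holds when $q/N\to\infty$, because the stable sampling rate is linear \citep{AHP14,AGH}.

\begin{theorem}\label{thm:twostage}
Assume \eqref{eq:regime}, \eqref{eq:geometry} and Hypothesis PC. Fix $\kappa\in(0,1)$, and let $n\leq k^2/L^2$ and $0\leq r\leq p$. If $\hat\cV\subseteq\cG_p$ has dimension at most $r$ and is computed in polynomial time from the training set \eqref{eq:train}, then
\begin{equation}\label{eq:twostage}
\sup_{\phi\in\Phi_{k,\kappa}}\EE_\phi\|Q_{\hat\cV^\perp}\phi\|^2\geq(1-\kappa^2)\Bigl(1-\frac rp\Bigr)-o(1).
\end{equation}
Consequently, for every two-stage method $\hat f$ of dimension $r$, every $\sigma\geq0$ and $f\sim P_\phi$, the same lower bound holds for $\sup_{\phi\in\Phi_{k,\kappa}}\EE_\phi\|\hat f-f\|^2$.
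\end{theorem}

For $r\geq q$, the bound is attained without a training set. Indeed, let $\cV_0$ be the range of $A^\top$. Since $A=AQ_{\cV_0}$, every $\phi\in\Phi_{k,\kappa}$ has $\|Q_{\cV_0}\phi\|\geq\kappa$. Extend $\cV_0$ to dimension $r$ by a uniformly random subspace of its orthogonal complement in $\cG_p$. The expected squared error is then at most
\[
(1-\kappa^2)\frac{p-r}{p-q}=(1-\kappa^2)\Bigl(1-\frac rp\Bigr)+o(1).
\]
For $r=o(p)$, the right-hand side of \eqref{eq:twostage} tends to $1-\kappa^2$, which plain truncation to $\cF_q$ already guarantees for exact measurements. Since $\|Q_{\hat\cV^\perp}\phi\|\leq1$, no such method is consistent. In fact, a consistent two-stage method must have $r/p\to1$, so its first stage achieves essentially no dimension reduction.

The proof runs the learner on $L^2$ batches, each with its fine-scale coefficients placed at random positions and given random signs. If the data are pure noise, the learned spaces are randomly oriented once this relabelling is undone. If the learner beats \eqref{eq:twostage} and a signal is present, they all favour the same direction. The largest eigenvalue of their average projection distinguishes the two cases.

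\section{Reconstruction guided by the measurements}\label{sec:alg}

Let $\Sigma\in\RR^{p\times p}$ be the covariance of $Q_{\cG_p}F$ for $F\sim P$. We now allow any rank and do not assume \eqref{eq:regime}. Suppose that $2k\leq p$ and that there is a positive semidefinite matrix $K_0\neq0$, with range $\cE\subseteq\cG_p$, such that
\begin{equation}\label{eq:model}
\begin{gathered}
K_0\text{ has at most $k$ nonzero rows},\qquad\text{its nonzero eigenvalues lie in }[\lambda/\chi,\lambda],\\
\|\Sigma-K_0\|_\op\leq\eta\lambda,\qquad\cos\angle(\cE,\cF_q)\geq\kappa>0.
\end{gathered}
\end{equation}
For example, suppose that the first $m$ eigenfunctions of $P$ lie in the span of $k$ of the functions $\varphi_1,\ldots,\varphi_p$, and that the eigenvalues are $\lambda_1\geq\lambda_2\geq\cdots$ with $\lambda_m>0$. Then we may take $\cE=\cE_m$, $\lambda=\lambda_1$, $\chi=\lambda_1/\lambda_m$ and $\eta=\lambda_{m+1}/\lambda_1$.

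If $K:=K_0/\lambda$ were known, we could solve $AKc=b$ by Landweber iteration and return $Kc$. This uses $K$ only through matrix--vector products. Each such product is a $k$-sparse vector, and so it can be estimated by thresholding the corresponding product with the sample covariance. Let $\mathcal H_k$ keep the $k$ entries of largest modulus and set the others to zero. Let $\mathcal S_\theta(z):=\mathrm{sign}(z)(|z|-\theta)_+$ act entrywise. The resulting method is Algorithm~\ref{alg:main}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$A$, $b$, $\{Y_i\}_{i=1}^n$, and parameters $k$, $\lambda$, $\sigma$, $\tilde\sigma$, $T$}
Set $\hat K:=\lambda^{-1}\bigl(n^{-1}\sum_{i=1}^nY_iY_i^\top-\tilde\sigma^2I_p\bigr)$, $\theta:=2\sigma\sqrt{\log p}$ and $c_0:=x_0:=0$.\;
\For{$t=0,\ldots,T-1$}{
$g_t:=\mathcal S_\theta\bigl(A^\top(b-Ax_t)\bigr)$\;
$c_{t+1}:=c_t+\mathcal H_k(\hat Kg_t)$\;
$x_{t+1}:=\mathcal H_k(\hat Kc_{t+1})$\;
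}
\KwOut{$\hat f:=x_T\in\cG_p$}
\caption{Landweber iteration with thresholded covariance products}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:model} and
\begin{equation}\label{eq:delta}
\delta:=\eta+C_0\Bigl(1+\frac{\tilde\sigma^2}{\lambda}\Bigr)\sqrt{\frac{k\log p}{n}}\leq\frac{\kappa}{1000\chi}.
\end{equation}
Let $T:=\lceil4\chi^2\kappa^{-2}\log(\kappa/(\chi\delta))\rceil$. Then, for every $f\in\mathcal L_2(D;\RR)$, with probability at least $1-2/p$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
\|\hat f-f\|\leq\frac{6\chi}{\kappa}\|Q_{\cE^\perp}f\|+\frac{111\chi^2}{\kappa}\,\delta\,\|f\|+\frac{20\chi^2}{\kappa^2}\,\sigma\sqrt{k\log p}.
\end{equation}
\end{theorem}

Each iteration costs $O((n+q)p)$ operations, since $\hat K$ need not be formed. For $P=P_\phi$ we have $\lambda=\chi=1$ and $\eta=0$. Hence, under \eqref{eq:regime}, Algorithm~\ref{alg:main} is consistent whenever
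\begin{equation}\label{eq:consistent}
\frac{n\kappa^2}{kL^7}\to\infty\qquad\text{and}\qquad\frac{\sigma^2kL}{\kappa^4}\to0.
\end{equation}
Take $\kappa$ fixed, $\sigma=0$ and $kL^7\ll n\leq k^2/L^2$ in the setting of Theorem~\ref{thm:twostage}. Then Algorithm~\ref{alg:main} is consistent, whereas, on the same class and with the same data, no two-stage method of dimension $o(p)$ improves asymptotically on the guarantee of truncation.

For comparison, \citet[Theorem~2]{Gataric} requires the error of the estimated eigenspace to be less than $1-\sin\angle(\cE_m,\cF_q)$, which is of order $\kappa^2$. With the sparse PCA rate quoted there, this asks for $n\gtrsim mk\log p/\kappa^4$. For bounded $\chi$ and $\tilde\sigma^2/\lambda$, condition \eqref{eq:delta} asks for $n\gtrsim k\log p/\kappa^2$, and the method runs in polynomial time. In exchange, we need $\lambda_{m+1}$ to be a small multiple of $\kappa\lambda_m$, and the measurement noise is multiplied by $\sqrt{k\log p}$ rather than $\sqrt m$.\footnote{With the normalization \eqref{eq:meas}, least squares in an $m$-dimensional space has root mean squared noise error at least $\sigma\sqrt m$. The term $\sigma\sqrt{m/q}$ in \citet{Gataric} corresponds to a noise variance of $\sigma^2/q$ per measurement.} Section~\ref{sub:noise} shows that the second cost is unavoidable.

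Theorem~\ref{thm:upper} also explains why Theorem~\ref{thm:twostage} needs $q\gtrsim k^2$. Let $\cF_q=\cG_q$, fix $\kappa$, and suppose that $n\gg qL^6+kL^7$. Ordinary PCA on the first $q$ coordinates of half of the training set gives a vector within $o_\PP(1)$ of $\pm A\phi/\|A\phi\|$. This vector is the exact measurement of a function within $o_\PP(1)$ of $\pm\phi/\|A\phi\|$. Using it as $b$ in Algorithm~\ref{alg:main}, with the other half of the training set, estimates the span of $\phi$ consistently before any measurement of $f$ is seen.

\subsection{Optimality with respect to the measurement noise}\label{sub:noise}

The next two results apply to every polynomial-time method that has access to both \eqref{eq:meas} and \eqref{eq:train}. In both, $f=\alpha\phi$, where $\alpha$ is either a nonzero deterministic parameter or an independent $\cN(0,1)$ variable. The second case is $f\sim P_\phi$.

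\begin{theorem}\label{thm:noise}
Assume \eqref{eq:regime} and Hypothesis PC. Suppose that $\cos\angle(\cG_N,\cF_q)\geq\kappa$, $n\leq k^2$ and $\EE\alpha^2\leq\sigma^2k/L^4$. Then, for every polynomial-time method $\hat f$ and every fixed $\epsilon\in(0,1)$,
\[
\sup_{\phi\in\Phi_{k,\kappa}}\PP_\phi\bigl\{\|\hat f-f\|\geq(1-\epsilon)\|f\|\bigr\}\to1.
\]
\end{theorem}

With $\alpha=\sigma\sqrt k/L^2$, this shows that the factor $\sqrt k$ in the last term of \eqref{eq:upper} is optimal for polynomial-time methods, up to powers of $L$. With $f\sim P_\phi$ and fixed $\kappa$, it locates a transition throughout the range $kL^7\ll n\leq k^2$. Efficient recovery is consistent for $\sigma^2\ll1/(kL)$. For $\sigma^2\geq L^4/k$, it is asymptotically no better in the worst case than returning zero. Exhaustive search remains consistent for all $\sigma\to0$.

\subsection{Optimality with respect to the angle}\label{sub:angle}

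\begin{theorem}\label{thm:angle}
Assume \eqref{eq:regime} and Hypothesis PC. Let $\psi_j=\varphi_j$ for $j=1,\ldots,q$, where $1\leq q\leq p-N$, and let $\sigma\geq0$. Let $\kappa\in(0,1)$, possibly depending on $k$, and suppose that $n\leq\min\{k^2,k/\kappa^2\}$. Then, for every polynomial-time method $\hat f$ and every fixed $\epsilon\in(0,1)$,
\[
\sup_{\phi\in\Phi_{k,\kappa}}\PP_\phi\bigl\{\|\hat f-f\|\geq(1-\epsilon)\sqrt{1-\kappa^2}\,\|f\|\bigr\}\to1.
\]
\end{theorem}

Together with \eqref{eq:consistent}, this determines the training size needed for efficient recovery from exact measurements when $k^{-1/2}\leq\kappa\leq1/2$. It is $k/\kappa^2$, up to powers of $L$. The secant of the subspace angle, which is the condition number of GS, therefore also governs the amount of training data that an efficient method needs.

\section{Discussion and future work}\label{sec:disc}

For accurate measurements, the saving in training data that sparsity promises for GS-FPCA can be obtained in polynomial time. Under the planted clique hypothesis, however, it cannot in general be obtained by improving the PCA routine, enlarging the reconstruction space or learning a better affine map. In the setting of Theorem~\ref{thm:twostage}, the method has to postpone dimension reduction until the measurements arrive.

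Our results leave several questions open. The lower bounds use training noise of variance at least of order $\log^3p$ relative to the leading eigenvalue, and they say nothing about nearly noiseless training sets. The transition at $\sigma^2\approx1/k$ is established only when $\cF_q$ resolves about $k^2$ basis functions. We have shown optimality in the noise and in the angle separately, and we do not claim that the powers of $\chi$, or the power of $\kappa$ in the last term of \eqref{eq:upper}, are sharp. Finally, Algorithm~\ref{alg:main} keeps the whole training set, whereas sparse GS-FPCA stores about $mk$ numbers. It would be useful to know whether a summary of size $o(p)$, computed in polynomial time, can support consistent recovery with $n\ll k^2$. By Theorem~\ref{thm:twostage}, such a summary could not confine the reconstruction to an efficiently computable space of dimension $o(p)$.

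\appendix
\section{Proofs of theoretical results}\label{app:proofs}

We use three published results.
\begin{itemize}
\item[(F1)] \citep{DF} For $1\leq j\leq d-4$, the first $j$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\RR^d$ are within total variation distance $2(j+3)/(d-j-3)$ of $\cN(0,I_j)$.
\item[(F2)] \citep[Theorem~1.3]{Tropp} If $S_1,\ldots,S_J$ are independent, centred, symmetric $d\times d$ matrices with $\|S_t\|_\op\leq1$, then $\PP\{\lambda_{\max}(J^{-1}\sum_tS_t)\geq\epsilon\}\leq d\exp(-J\epsilon^2/8)$.
\item[(F3)] \citep[Theorem~4.6.1]{Versh} Let $\hat\Gamma$ be the empirical second moment matrix of $n$ independent $\cN(0,\Gamma)$ vectors in $\RR^d$. If $t\geq0$ and $n\geq d+t$, then $\|\hat\Gamma-\Gamma\|_\op\leq C\|\Gamma\|_\op\sqrt{(d+t)/n}$ with probability at least $1-2e^{-t}$, where $C$ is absolute.
\end{itemize}
We also use the following operation. Suppose that $X\sim\cN(x,\nu I)$ and that $U$ is a matrix with $\nu\|U\|_\op^2\leq s^2$. Adding an independent $\cN(0,s^2I-\nu UU^\top)$ vector to $UX$ gives a vector with law $\cN(Ux,s^2I)$. We call this \emph{mapping $X$ by $U$ at variance $s^2$}. It does not require knowledge of $x$.

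\begin{proof}[Proof of Lemma~\ref{lem:hint}]
We transform a graph on $2N$ vertices into an instance of the hint problem. Order the vertices uniformly at random, and let $M$ be the $N\times N$ block of the adjacency matrix between the two halves. Without a clique, its entries are independent Bernoulli$(1/2)$ variables. With a clique, call the ordering \emph{balanced} if each half contains $h$ clique vertices. Given this event, $M$ equals one on $R\times C$, where $R$ and $C$ are independent uniform $h$-element sets, and its other entries are independent Bernoulli$(1/2)$ variables.

\emph{Gaussianization.} Define $\mu>0$ by
\[
\mu^2:=\frac{N(N-1)}{\nu h^2(N-h)}=\frac{8+o(1)}{L^2}.
\]
Let $\pi$ be the standard Gaussian density, and let $\pi_1$ be the density of $\cN(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. Then $\pi_1\leq(1+o(1))e^{1/2}\pi\leq2\pi$ for large $k$, so $\pi_0:=2\pi-\pi_1$ is also a density. Replace each entry $M_{ij}$ by an independent draw from $\pi_{M_{ij}}$, and call the result $M'$. Rejection sampling from $\pi$ accepts with probability $1/2$ for either density. Stopping it after $k$ trials changes the law of $M'$ by at most $N^22^{-k}$. This is negligible even over the $k^2$ repetitions below, so we treat the draws as exact.

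A Bernoulli$(1/2)$ entry becomes exactly $\cN(0,1)$. Hence, without a clique, $M'$ is a matrix $G$ of independent standard Gaussians. With a clique and a balanced ordering, given $R$ and $C$, the total variation distance between $M'$ and $\mu\mathbf 1_R\mathbf 1_C^\top+G$ is at most
\[
h^2\exp\Bigl\{-\frac12\Bigl(\frac1{2\mu}-\mu\Bigr)^2\Bigr\}=h^2\exp\Bigl\{-(1+o(1))\frac{L^2}{64}\Bigr\}=o(1),
\]
because $L\geq\log k$.

\emph{Rotation.} Let $O$ be an independent orthogonal matrix whose first row is $N^{-1/2}\mathbf 1^\top$ and whose other rows form a uniformly random orthonormal basis of $\mathbf 1^\perp$. Compute $\sqrt\nu\,OM'$. With $u=h^{-1/2}\mathbf 1_C$, we have
\[
\sqrt\nu\,O(\mu\mathbf 1_R\mathbf 1_C^\top+G)=wu^\top+\sqrt\nu\,OG,\qquad w:=\mu\sqrt{\nu h}\,O\mathbf 1_R,
\]
where $OG$ is a standard Gaussian matrix independent of $(O,R,C)$. The first entry of $w$ is a positive constant $a_0$, with
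\[
a_0^2=\frac{\mu^2\nu h^3}{N}=\frac{h(N-1)}{N-h}\geq h.
\]
The other entries are independent of $C$ and form a uniform point on the sphere in $\RR^{N-1}$ of squared radius $\mu^2\nu h^2(N-h)/N=N-1$. By (F1), the first $k^2$ of them are within total variation distance $O(1/L)$ of independent standard Gaussians. Take the corresponding rows of $\sqrt\nu\,OM'$ as $X_1,\ldots,X_{k^2}$. Map the first row by $x\mapsto(a/a_0)(x,x)$ at variance $\nu$ to obtain $(X_0,X_0')$. This is permitted, since $2a^2=2k/9\leq h$ for large $k$.

Without a clique, the output has the null law. With a clique and a balanced ordering, it is within $o(1)$ of the planted law in total variation.

\emph{Proof of $(a)$.} Repeat the construction $k^2$ times on the same graph with independent randomness. Apply the given test each time, and report a clique if it ever rejects. Without a clique, this happens with probability at most $1/k+o(1)$.

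With a clique, the number of clique vertices in the first half is hypergeometric. It takes at most $k+1$ values and has mode $h$. Each ordering is therefore balanced with probability at least $1/(k+1)$, and this probability does not depend on the graph. So some ordering is balanced with probability $1-o(1)$, and the first balanced repetition has the conditional law described above. We thus report a clique with probability at least the planted rejection probability of the test, minus $o(1)$. By Hypothesis PC, that rejection probability tends to zero.

\emph{Proof of $(b)$.} Reject when $|\langle\hat u,X_0'\rangle|>L\sqrt\nu$. Under the null law, this has probability at most $e^{-L^2/2}\leq k^{-3}$ for large $k$. Under the planted law, given $(u,\hat u)$, the variable $\langle\hat u,X_0'\rangle$ is $\cN(a\langle\hat u,u\rangle,\nu)$. By \eqref{eq:regime}, $a/(L\sqrt\nu)\to\infty$. For fixed $\epsilon>0$, the rejection probability is therefore at least $\PP\{|\langle\hat u,u\rangle|\geq\epsilon\}-o(1)$, and the claim follows from $(a)$.
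\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twostage}]
For large $k$, \eqref{eq:geometry} implies $N\leq q$. Hence $p':=p-N$ satisfies $p'/p\to1$ and $p'\geq N$. Let $\mathcal R_k$ denote the left-hand side of \eqref{eq:twostage}. Fix rational numbers $\omega\in(\kappa^2,1)$ and $\epsilon>0$, and suppose that
\begin{equation}\label{eq:contra}
\mathcal R_k\leq(1-\omega)(1-r/p-3\epsilon)\qquad\text{for infinitely many }k.
\end{equation}
We construct a test that contradicts Lemma~\ref{lem:hint}$(a)$.

Take $L^2$ disjoint batches of size $n$ from $X_1,\ldots,X_{k^2}$. For batch $t$, let $J_t\in\RR^{p'\times N}$ consist of the first $N$ columns of an independent, uniformly random signed permutation matrix. Define the isometry
\[
U_t:\RR^N\to\RR^N\times\RR^{p'}=\RR^p,\qquad U_tx:=\bigl(\sqrt\omega\,x,\ \sqrt{1-\omega}\,J_tx\bigr).
\]
Map each vector of the batch by $U_t$ at variance $\tilde\sigma^2$, and run the learner on the result, with fresh randomness, to obtain $\hat\cV_t$. Let $\Pi_t$ be the orthogonal projection in $\RR^{p'}$ onto the image of $\hat\cV_t$ under deletion of the first $N$ coordinates. Its rank is at most $r$. Put $M_t:=J_t^\top\Pi_tJ_t$, so that $0\preceq M_t\preceq I_N$. The test rejects when
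\begin{equation}\label{eq:test}
\lambda_{\max}\Bigl(L^{-2}\sum_{t=1}^{L^2}M_t\Bigr)\geq\frac r{p'}+\epsilon.
\end{equation}
It runs in polynomial time.

\emph{Null law.} Given $J_t$, the transformed batch consists of independent $\cN(0,\tilde\sigma^2I_p)$ vectors. Hence $\Pi_t$ is independent of $J_t$. Averaging over the signs and the permutation gives
\[
\EE M_t=\frac{\EE\,\mathrm{Tr}\,\Pi_t}{p'}\,I_N\preceq\frac r{p'}\,I_N.
\]
The $M_t$ are independent, and $\|M_t-\EE M_t\|_\op\leq1$. By (F2), the event \eqref{eq:test} has probability at most $N\exp(-\epsilon^2L^2/8)\leq\exp(L-\epsilon^2L^2/8)$. This is at most $k^{-3}$ for large $k$.

\emph{Planted law.} Condition on $u$. Given $J_t$, the transformed batch is a training set from $P_{\phi_t}$, where $\phi_t:=U_tu$ is a unit vector with $2h\leq k$ nonzero entries. Let $A_2$ consist of the last $p'$ columns of $A$. Since $\EE[J_tuu^\top J_t^\top]=I_{p'}/p'$, we have
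\[
\|A\phi_t\|\geq\sqrt\omega\cos\angle(\cG_N,\cF_q)-\|A_2J_tu\|,\qquad
\EE\|A_2J_tu\|^2=\frac{\|A_2\|_{\mathrm F}^2}{p'}\leq\frac q{p'}\to0.
\]
Because $\sqrt\omega>\kappa$, it follows that $\phi_t\in\Phi_{k,\kappa}$ with probability $1-o(1)$, uniformly in $u$. Deleting coordinates does not increase distances, so
\[
\|Q_{\hat\cV_t^\perp}\phi_t\|^2\geq(1-\omega)\|(I-\Pi_t)J_tu\|^2=(1-\omega)(1-u^\top M_tu).
\]
Along the sequence in \eqref{eq:contra}, we obtain
\[
\EE[u^\top M_tu\mid u]\geq1-\frac{\mathcal R_k}{1-\omega}-o(1)\geq\frac r{p'}+3\epsilon-o(1).
\]
Given $u$, the variables $u^\top M_tu$ are independent and lie in $[0,1]$. Their average is a lower bound for the eigenvalue in \eqref{eq:test}. By Chebyshev's inequality, the test rejects with probability $1-o(1)$ along this sequence, which contradicts Lemma~\ref{lem:hint}$(a)$.

Thus \eqref{eq:contra} fails for every choice of $\omega$ and $\epsilon$. Letting $\omega\downarrow\kappa^2$ and $\epsilon\downarrow0$ proves \eqref{eq:twostage}. Finally, if $f=\xi\phi$ and $\hat f\in\hat\cV$, then $\|\hat f-f\|^2\geq\xi^2\|Q_{\hat\cV^\perp}\phi\|^2$. Since $\xi$ is independent of $\hat\cV$ and $\EE\xi^2=1$, the last assertion follows.
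\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $K:=K_0/\lambda$, $B:=AK$ and $\beta:=\kappa/\chi\leq1$. Then
\[
\|K\|_\op\leq1,\qquad\|B\|_\op\leq1,\qquad\|Be\|\geq\beta\|e\|\ \text{ for }e\in\cE,\qquad\delta\leq\beta/1000.
\]
All vectors in $\cE$ are supported on one set of at most $k$ indices. Define the norm $\|z\|_{(2k)}:=\max_{|I|=2k}\|z_I\|$. For every $x\in\RR^p$,
\begin{equation}\label{eq:hard}
\|\mathcal H_k(\hat Kx)-Kx\|\leq2\|(\hat K-K)x\|_{(2k)}.
\end{equation}
Indeed, let $I$ be the union of the supports of the two $k$-sparse vectors on the left. Then $\mathcal H_k(\hat Kx)$ is a best $k$-sparse approximation of $(\hat Kx)_I$, so it is at least as close to $(\hat Kx)_I$ as $Kx$ is. The triangle inequality gives \eqref{eq:hard}.

\emph{Step 1: a uniform deviation bound.} The vectors $g_t$ need not be sparse, and they depend on the training set. However, they belong to a small family determined by $b$. Let
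\[
\mathcal C:=\{z:z\text{ is $2k$-sparse}\}\cup\{\mathcal S_\theta(A^\top(b-Ax)):x\text{ is $k$-sparse}\}.
\]
We claim that, with probability at least $1-1/p$,
\begin{equation}\label{eq:uniform}
\|(\hat K-K)g\|_{(2k)}\leq\delta\|g\|\qquad\text{for all }g\in\mathcal C.
\end{equation}
Condition on $b$, which is independent of the training set. On a coordinate subspace of dimension $k$, the map $x\mapsto\mathcal S_\theta(A^\top(b-Ax))$ is affine on each closed cell of an arrangement of at most $2p$ hyperplanes. There are at most $\sum_{j\leq k}\binom{2p}{j}\leq(2p+1)^k$ cells. The image of each lies in a linear space of dimension at most $k+1\leq2k$. Thus $\mathcal C$ is covered by at most $p^{2k}+p^k(2p+1)^k\leq p^{5k}$ spaces of dimension at most $2k$.

Add to each of these spaces every coordinate subspace of dimension $2k$. This gives at most $p^{7k}$ spaces $\cV$ of dimension at most $4k$. The covariance of $Y_i$ has norm at most $2\lambda+\tilde\sigma^2$. Apply (F3) in each $\cV$ with $t=9k\log p$; the condition $n\geq4k+t$ follows from \eqref{eq:delta} if $C_0\geq1$. For a large enough absolute $C_0$, with probability at least $1-2p^{-2k}\geq1-1/p$, all these spaces satisfy
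\[
\|Q_\cV(\hat K-\Sigma/\lambda)Q_\cV\|_\op\leq\delta-\eta.
\]
Together with $\|\Sigma/\lambda-K\|_\op\leq\eta$, this proves \eqref{eq:uniform}.

The entries of $A^\top W$ are centred Gaussians of variance at most $\sigma^2$. Hence $\|A^\top W\|_\infty\leq\theta$ with probability at least $1-1/p$. We assume both events from now on.

\emph{Step 2: an energy inequality.} Write $Q_\cE f=Kc_*$ with $c_*\in\cE$, and $b=Bc_*+\zeta+W$. Then
\begin{equation}\label{eq:source}
\|c_*\|\leq\chi\|f\|,\qquad\|\zeta\|\leq\|Q_{\cE^\perp}f\|.
\end{equation}
Define
\[
e_t:=c_*-Q_\cE c_t,\qquad d_t:=x_t-Kc_t,\qquad d_t':=\mathcal H_k(\hat Kg_t)-Kg_t,
\]
\[
s_t:=\zeta-Ad_t,\qquad v_t:=Be_t+s_t,\qquad\vartheta:=2\theta\sqrt k/\beta.
\]
Then $b-Ax_t=v_t+W$. For real $y$ and $|z|\leq\theta$, we have $|\mathcal S_\theta(y+z)|\leq|y|$ and $|\mathcal S_\theta(y+z)-y|\leq2\theta$. Since $K$ has at most $k$ nonzero columns, it follows that
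\[
\|g_t\|\leq\|v_t\|,\qquad\|Kg_t-B^\top v_t\|\leq2\theta\sqrt k=\beta\vartheta.
\]
As $x_t$ is $k$-sparse, $g_t\in\mathcal C$. So \eqref{eq:hard} and \eqref{eq:uniform} give
\begin{equation}\label{eq:dprime}
\|d_t'\|\leq2\delta\|v_t\|.
\end{equation}
With $\rho_t:=\|Be_t\|+\|s_t\|\geq\|v_t\|$, the update of $c_t$ therefore reads
\[
e_{t+1}=e_t-B^\top v_t-z_t,\qquad\|z_t\|\leq2\delta\rho_t+\beta\vartheta\leq\beta(\rho_t/50+\vartheta).
\]
Moreover,
\[
\|e_t-B^\top v_t\|^2\leq\|e_t\|^2-2\langle Be_t,v_t\rangle+\|v_t\|^2=\|e_t\|^2-\|Be_t\|^2+\|s_t\|^2.
\]
In particular, $\|e_t-B^\top v_t\|\leq\|e_t\|+\|s_t\|\leq\rho_t/\beta$. The terms of $\|e_{t+1}\|^2$ that involve $z_t$ thus sum to at most
\[
2\rho_t\Bigl(\frac{\rho_t}{50}+\vartheta\Bigr)+\Bigl(\frac{\rho_t}{50}+\vartheta\Bigr)^2\leq\frac{\rho_t^2}{4}+7\vartheta^2\leq\frac{\|Be_t\|^2+\|s_t\|^2}{2}+7\vartheta^2.
\]
We conclude that
\begin{equation}\label{eq:energy}
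\|e_{t+1}\|^2\leq\|e_t\|^2-\tfrac12\|Be_t\|^2+7(\|s_t\|+\vartheta)^2.
\end{equation}

\emph{Step 3: the accumulated thresholding errors.} Set
\[
M:=\|c_*\|+(\|\zeta\|+\vartheta)/\beta,\qquad\bar s:=\|\zeta\|+\vartheta+22\delta M\leq2\beta M.
\]
We show by induction that $\|d_t\|\leq22\delta M$ for $0\leq t\leq T$. We have $d_0=0$. Suppose the bound holds for all $j<t$, so that $\|s_j\|+\vartheta\leq\bar s$ for these $j$. Iterating \eqref{eq:energy} with $\|Be_j\|\geq\beta\|e_j\|$ gives
\begin{equation}\label{eq:et}
\|e_t\|^2\leq(1-\beta^2/2)^t\|c_*\|^2+14\bar s^2/\beta^2\leq57M^2.
\end{equation}
Summing \eqref{eq:energy} gives $\sum_{j<t}\|Be_j\|^2\leq2M^2+14T\bar s^2$. By the Cauchy--Schwarz inequality and $T\geq\beta^{-2}$,
\[
\sum_{j<t}\|v_j\|\leq\sqrt{2T}\,M+(\sqrt{14}+1)T\bar s\leq12\beta TM.
\]
Since $T\leq5\beta^{-2}\log(\beta/\delta)$ and $\delta/\beta\leq10^{-3}$, inequality \eqref{eq:dprime} yields
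\[
\sum_{j<t}\|d_j'\|\leq120\,\frac\delta\beta\log\Bigl(\frac\beta\delta\Bigr)M\leq M.
\]
Now $c_t=y+\sum_{j<t}d_j'$, where $y:=\sum_{j<t}Kg_j\in\cE$. Projecting onto $\cE$ gives $\|y\|\leq\|c_*\|+\|e_t\|+M\leq10M$. Although $c_t$ need not be sparse, $y$ and each $d_j'$ are $2k$-sparse. We apply \eqref{eq:hard} to $c_t$, and then \eqref{eq:uniform} to each summand, to obtain
\[
\|d_t\|\leq2\delta\Bigl(\|y\|+\sum_{j<t}\|d_j'\|\Bigr)\leq22\delta M.
\]
This completes the induction, and \eqref{eq:et} holds for $t=T$.

\emph{Step 4: conclusion.} The choice of $T$ gives $(1-\beta^2/2)^{T/2}\leq\delta/\beta$. Since $Q_\cE f-x_T=Ke_T-d_T$,
\[
\|x_T-Q_\cE f\|\leq\frac\delta\beta\|c_*\|+\frac{4\bar s}{\beta}+22\delta M\leq111\,\frac\delta\beta\,\|c_*\|+\frac{5(\|\zeta\|+\vartheta)}{\beta}.
\]
Add $\|Q_{\cE^\perp}f\|$, and substitute \eqref{eq:source} and the values of $\beta$, $\vartheta$ and $\theta$, to obtain \eqref{eq:upper}.
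\end{proof}

The last two proofs use the following observation. If $\|u\|=1$, $c\neq0$ and $\epsilon\in(0,1)$, then
\begin{equation}\label{eq:corr}
\|y-cu\|<(1-\epsilon)|c|\quad\Longrightarrow\quad y\neq0\ \text{ and }\ \langle y/\|y\|,u\rangle^2\geq\epsilon.
\end{equation}
This holds because the distance from $u$ to the line spanned by $y$ is then less than $1-\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $U$ embed $\RR^N$ as the first $N$ coordinates of $\RR^p$. Under the planted law, $\phi:=Uu$ lies in $\Phi_{k,\kappa}$. Mapping $X_1,\ldots,X_n$ by $U$ at variance $\tilde\sigma^2$ gives a training set from $P_\phi$. Generate $\alpha$. By Markov's inequality,
\[
\PP\{\nu\alpha^2/a^2>\sigma^2\}\leq\frac{\nu\,\EE\alpha^2}{a^2\sigma^2}\leq\frac{9}{2L}.
\]
Outside this event, we can map $X_0$ by $(\alpha/a)AU$ at variance $\sigma^2$. This gives $b\sim\cN(\alpha A\phi,\sigma^2I_q)$, independent of the training set given $(u,\alpha)$. On the exceptional event, set $b:=0$. Given $u$, the joint law of $\alpha$ and the simulated data is within $o(1)$ of that under $\PP_\phi$ in total variation.

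Run the method, and let $\hat u$ be the normalization of $U^\top\hat f$, or a fixed unit vector if $U^\top\hat f=0$. If $\|\hat f-f\|<(1-\epsilon)\|f\|$, then $\|U^\top\hat f-\alpha u\|<(1-\epsilon)|\alpha|$, and \eqref{eq:corr} gives $\langle\hat u,u\rangle^2\geq\epsilon$. By Lemma~\ref{lem:hint}$(b)$, the average over $u$ of $\PP_\phi\{\|\hat f-f\|<(1-\epsilon)\|f\|\}$ tends to zero. Hence so does its infimum over $\Phi_{k,\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
Let $U$ embed $\RR^N$ as coordinates $q+1,\ldots,q+N$ of $\RR^p$, and put
\[
\phi:=\kappa\varphi_1+\sqrt{1-\kappa^2}\,Uu.
\]
This unit vector has $h+1\leq k$ nonzero entries and $\|A\phi\|=\kappa$, so it lies in $\Phi_{k,\kappa}$. The measurement vector of $f=\alpha\phi$ is $(\alpha\kappa,0,\ldots,0)^\top+W$. It does not depend on $u$, so we can generate it directly. It remains to simulate the training set $Y_i=\xi_i\phi+Z_i$.

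The first coordinates of $Y_1,\ldots,Y_n$ form a vector $y\sim\cN(0,s^2I_n)$, where $s^2:=\tilde\sigma^2+\kappa^2$. Given $y$, the vector $\sqrt{1-\kappa^2}\,(\xi_1,\ldots,\xi_n)^\top$ has law $\cN(w,\gamma^2I_n)$, where
\[
w:=\frac{\kappa\sqrt{1-\kappa^2}}{s^2}\,y,\qquad\gamma:=\frac{\tilde\sigma\sqrt{1-\kappa^2}}{s}\leq1.
\]
Thus, given $y$, coordinates $q+1,\ldots,q+N$ of the $Y_i$ are jointly distributed as $(w_i+\gamma\xi_i')u$ plus independent $\cN(0,\tilde\sigma^2I_N)$ vectors, where the $\xi_i'$ are independent standard Gaussians. All remaining coordinates are independent noise.

Generate $y$ and compute $w$. Since $\EE\|w\|^2\leq\kappa^2n/s^2\leq k/L^3$, we have $\|w\|\leq a$ with probability at least $1-9/L^3$. On this event, the linear map
\[
(X_0,X_1,\ldots,X_n)\longmapsto\Bigl(\frac{w_i}{a}X_0+\gamma X_i\Bigr)_{i=1}^n
\]
has squared operator norm $\gamma^2+\|w\|^2/a^2\leq2$. We may therefore apply it at variance $2\nu=\tilde\sigma^2$. Under the planted law, the result has exactly the conditional distribution required for coordinates $q+1,\ldots,q+N$. Use $y$ for the first coordinates, and fill the others with independent $\cN(0,\tilde\sigma^2)$ noise. If $\|w\|>a$, use an arbitrary training set. Given $u$, the joint law of $\alpha$ and the simulated data is within $o(1)$ of that under $\PP_\phi$ in total variation.

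Run the method and define $\hat u$ from $U^\top\hat f$ as in the previous proof. We have $U^\top f=\alpha\sqrt{1-\kappa^2}\,u$. So, by \eqref{eq:corr}, the event $\|\hat f-f\|<(1-\epsilon)\sqrt{1-\kappa^2}\,\|f\|$ implies $\langle\hat u,u\rangle^2\geq\epsilon$. By Lemma~\ref{lem:hint}$(b)$, its probability, averaged over $u$, tends to zero. This proves the theorem.
\end{proof}

\end{document}
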